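# Trading Rate for Randomness in Universal Switching Quantization

Claude

*Autonomous unpublished manuscript*

***Abstract*—Universal zero-delay quantizers for individual sequences are randomized, since combining several quantizers deterministically appears to require sending all of their indexes. We determine how rate and randomness can be exchanged. Consider a code with $K$ channel symbols per sample whose only randomness is one seed with $S$ values. Under square-error loss, such a code can track the best switching sequence from every class of $m$ quantizers with $M$ levels if and only if $S(K-M)\ge(m-1)(M-1)$. For arbitrary bounded losses and $K$ a multiple of $M$, the condition becomes $S(K-M)\ge(m-1)M$. Against all $M$-level quantizers, no finite $K$ and $S$ suffice. We find the unavoidable excess distortion up to absolute constants in its prefactor and exponent, and we find the exponent exactly as $K/M\to\infty$. In particular, a deterministic code needs asymptotically $(M-1)\ln(1/\epsilon)/\ln\ln(1/\epsilon)$ levels to reach excess distortion $\epsilon$.**

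***Index Terms*—Derandomization, individual sequences, quantization, switching, universal, zero-delay coding.**

## I. Introduction

When no statistical model of a signal is assumed, a sequential algorithm can be judged against the best member of a competition class chosen in hindsight. Kozat and Singer [1] give an algorithm that competes with every pattern of switches among $m$ constituent algorithms by selecting one of them at random at each time. For quantization, their argument for randomizing concerns rate: a weighted combination of $m$ quantizers needs all $m$ indexes at the decoder, while a random selection needs only one. The first method spends much rate and no randomness. The second spends no extra rate and an unending supply of random bits. We ask whether the rate penalty of the first method is unavoidable, and what can be achieved between the two.

Let $y[t]\in[0,1]$, $t\ge1$, be an individual sequence, and let $l:[0,1]^2\to[0,1]$ be a loss function. We identify a quantizer with its codebook $Q\subset[0,1]$, a nonempty finite set, and write $l(y,Q)=\min_{c\in Q}l(y,c)$. The competition class $\mathcal Q$ consists of quantizers with at most $M$ levels, and $\mathcal Q_M$ is the class of all of them. Throughout, $K\ge M\ge2$.

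A *$(K,S)$-code* draws a seed $\sigma$ uniformly from $\{1,\ldots,S\}$, once. At time $t$, the encoder sends one of $K$ symbols, determined by $\sigma$ and $y[1],\ldots,y[t]$. The decoder immediately outputs $\hat Y[t]\in[0,1]$, determined by $\sigma$ and the symbols received so far. The case $S=1$ is that of deterministic codes. The normalized regret is

$$
\mathrm{Reg}(n,r)=\sup_{y}\frac1n\left\{\sum_{t=1}^nE\,l(y[t],\hat Y[t])-\inf\sum_{t=1}^n l(y[t],Q[t])\right\},
$$

where the infimum is over sequences $Q[1],\ldots,Q[n]\in\mathcal Q$ with at most $r$ switches. As in [1], the expectation is over the randomization only. We call a code *universal* if $\limsup_n\mathrm{Reg}(n,r)\le0$ for every $r$.

Zero-delay coding of individual sequences was introduced by Linder and Lugosi [2]. Weissman and Merhav [3] removed the need for common randomness, György, Linder, and Lugosi [4] treated switching, and György and Neu [5] obtained a nearly optimal convergence rate. These codes have $K=M$ and use an amount of randomness that grows with $n$. Deterministic online clustering with $K=M$ is known to lose a multiplicative factor in general metric spaces [6]. The closest work on bounded randomness is that of Cosson and Massoulié [7]. For metrical task systems on $m$ points, they show that $m^2/\epsilon$ seed values preserve a competitive ratio within a factor $1+\epsilon$. Here no multiplicative loss is allowed. To our knowledge, no trade-off between $K$ and $S$ was previously known.

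Several of our tools are standard. Block headers come from [2], [3], the reduction to a one-step game follows the idea of Blackwell [8], and the weights are those of fixed share [9], [10]. We also use systematic sampling [11], which is familiar from staggered quantizers [12] and from rounding fractional server positions on a line, a variant of the alias method [13], and geometric grids like those in coreset constructions [14].

Section II gives the algorithm, identifies the best asymptotic regret, and proves the exact thresholds for finite classes. Section III treats $\mathcal Q_M$. We close with an example.

## II. Finite-Seed Algorithm

A code with $S$ seed values can offer only $S$ codebooks at a time. Its ability to imitate a weighting of the class is measured by

$$
R(\mathcal Q,K,S)\triangleq\sup_\pi\inf_{C_1,\ldots,C_S}\sup_y\left\{\frac1S\sum_{s=1}^Sl(y,C_s)-\sum_Q\pi(Q)\,l(y,Q)\right\}.\tag{1}
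$$

Here $\pi$ ranges over finitely supported distributions on $\mathcal Q$, and each $C_s$ has at most $K$ points. We call the expression in braces the *excess* at $y$, and abbreviate (1) by $R$.

Fix a horizon $n$. We need constituent quantizers $Q_1,\ldots,Q_m$ and a finite list of codebooks, known to both terminals, from which excess at most $R+O(1/n)$ can be attained for every weighting of the constituents.

- If $\mathcal Q$ is finite, its members are the constituents. We list nearly optimal codebooks for every $\pi$ whose entries are multiples of $1/n$. This gives at most $S(n+1)^m$ codebooks.
- If $\mathcal Q=\mathcal Q_M$ and the loss is square error, we round all points to multiples of $1/n$, which changes each loss by at most $1/n$. This gives $m\le(n+1)^M$ constituents and at most $(n+1)^K$ codebooks.

In both cases, an entry of the list can be described by $T=O(\ln n)$ channel symbols.

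**Algorithm**

**Step 1:** Set $\tau=\lceil(n\ln n)^{1/3}\rceil$, $N=\lceil n/\tau\rceil$, $\eta=\sqrt{(\ln n)/N}$, and $\pi_j=1/m$ for all $j$.

**Step 2:** For each block of $\tau$ samples:

> **Step 2.1** Choose $C_1,\ldots,C_S$ from the list with excess at most $R+O(1/n)$ for the current $\pi$.
>
> **Step 2.2** Use the first $T$ symbols to describe $C_\sigma$. Meanwhile the decoder outputs $0$.
>
> **Step 2.3** Quantize the remaining samples with $C_\sigma$.
>
> **Step 2.4** Let $v$ be the probability vector with $v_j\propto\pi_j\exp\big(-(\eta/\tau)\sum_t l(y[t],Q_j)\big)$, where the sum is over the block. Set $\pi_j=(1-1/N)v_j+1/(Nm)$.

To remove the dependence on $n$, we run the algorithm for horizons $2,4,8,\ldots$ in turn, keeping the same seed. The decoder never needs to know the seed.

*Theorem 1:* Every $(K,S)$-code satisfies $\mathrm{Reg}(n,0)\ge R$ for all $n$, even if past samples are revealed to the decoder. If $\mathcal Q$ is finite, or if $\mathcal Q=\mathcal Q_M$ with square-error loss, the algorithm satisfies

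$$
\mathrm{Reg}(n,r)\le R+O\!\left((r+1)\Big(\frac{\ln^2n}{n}\Big)^{1/3}\right)
$$

for all $n\ge2$ and all $r$, with a constant independent of $n$ and $r$.

In these cases, therefore, a universal code exists exactly when $R\le0$. The next theorem determines when this holds for every class of a given size.

*Theorem 2:* Let $m\ge2$.

(a) Let $l(y,\hat y)=\phi(|y-\hat y|)$, where $\phi$ is continuous, convex, and strictly increasing, with $\phi(0)=0$. Every class of $m$ quantizers with $M$ levels admits a universal $(K,S)$-code if and only if

$$
S(K-M)\ge(m-1)(M-1).\tag{2}
$$

(b) Let $K$ be a multiple of $M$. Every such class admits a universal $(K,S)$-code under every bounded loss if and only if

$$
S(K-M)\ge(m-1)M.\tag{3}
$$

Both conditions remain necessary if the $S$ seed values may have unequal probabilities.

For $S=1$, condition (2) reads $K\ge m(M-1)+1$. This is exactly the largest number of values that the joint index of $m$ scalar quantizers can take. Hence, in the worst case, the rate penalty that [1] attributes to weighted combinations applies to every deterministic code. A seed with $S$ values divides the number of extra levels by $S$, so each random bit halves it, up to rounding.

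*Proof of Theorem 1:* Fix a code, a distribution $\pi$, and $\epsilon>0$. Suppose $y[1],\ldots,y[t-1]$ have been chosen. For each seed value $s$, the past symbols are then determined, so the possible values of $\hat Y[t]$ form a set $C_s$ of at most $K$ points. Choose $y[t]$ to maximize the excess of $C_1,\ldots,C_S$ to within $\epsilon$. The resulting sequence does not depend on the realized seed. The best fixed quantizer has total loss at most the $\pi$-average, so $\mathrm{Reg}(n,0)$ is at least the infimum in (1) minus $\epsilon$. Since $\pi$ and $\epsilon$ are arbitrary, the first claim follows. The same argument applies with seed probabilities $p_s$ in place of $1/S$.

For the second claim, consider one run with horizon $n$. Step 2.4 is exponential weighting over sequences of constituents, with prior weight at least $e^{-1}m^{-(r+1)}N^{-r}$ on each sequence having at most $r$ switches. The fixed-share bound [9], [10, Sec. 5.2] states that, over at most $N$ rounds with losses in $[0,1]$, the accumulated $\pi$-average loss exceeds the loss of any such sequence by at most

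$$
\frac{(r+1)\ln m+r\ln N+1}{\eta}+\frac{\eta N}{8}.
$$

We apply this to the block losses divided by $\tau$. Moving the competitor's switches to block boundaries costs at most $r\tau$, and the headers cost at most $NT$. The weights do not depend on $\sigma$, so Step 2.1 adds at most $R+O(1/n)$ per sample in expectation. Beyond $R$ per sample, the total regret is therefore

$$
O\big((r+1)\tau\sqrt{N\ln n}+r\tau+NT\big)=O\big((r+1)(n\ln n)^{2/3}\big).
$$

This also holds for an unfinished run. The finitely many runs with $T\ge\tau$ contribute a constant, whatever is sent during them. Summing over runs completes the proof. □

The construction for Theorem 2 rests on the following observation. A *pool* is a multiset of between $S$ and $SK$ points of $[0,1]$, which we call *atoms*.

*Lemma 1:* Let the loss be an increasing function of distance. Sort a pool and deal its atoms cyclically into $C_1,\ldots,C_S$. Then each $C_s$ has at most $K$ points, and for every $y$, the sum $\sum_sl(y,C_s)$ equals the total loss of the $S$ atoms nearest to $y$.

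*Proof:* The $S$ nearest atoms can be taken to be consecutive in sorted order, so each codebook receives exactly one of them. □

*Proof of Theorem 2:* We first show that (2) suffices. Given $\pi$, divide a unit interval into consecutive pieces of lengths $\pi_1,\ldots,\pi_m$, and also into $S$ equal slots. Let $\alpha_{s,j}$ be the fraction of slot $s$ covered by piece $j$, and let $m_s$ be the number of $j$ with $\alpha_{s,j}>0$. The two partitions have at most $(m-1)+(S-1)$ cut points in all, so $\sum_sm_s\le S+m-1$.

Let $Q_j(y)$ be the point of $Q_j$ nearest to $y$, with ties broken to the left. This is a left-continuous step function with at most $M-1$ jumps. Hence

$$
c_s(y)\triangleq\sum_j\alpha_{s,j}Q_j(y)
$$

takes at most $1+m_s(M-1)$ values. Create one atom for each slot $s$ and each value of $c_s$. The number of atoms is at most

$$
S+(S+m-1)(M-1)=SM+(m-1)(M-1)\le SK,
$$

so they form a pool. For each $y$, the values $c_1(y),\ldots,c_S(y)$ correspond to $S$ different atoms. Lemma 1 and convexity give

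$$
\frac1S\sum_sl(y,C_s)\le\frac1S\sum_sl(y,c_s(y))\le\sum_j\pi_j\,l(y,Q_j).
$$

Thus $R\le0$.

We next show that (3) suffices. Put $k=K/M$, and append zero weights so that $m=S(k-1)+1$. We split $\pi$ into $S$ slots of mass $1/S$, each involving at most $k$ quantizers. Taking $C_s$ to be the union of the quantizers in slot $s$ then gives $R\le0$ for any loss.

Suppose $S'$ slots remain, together with $S'(k-1)+1$ weights of total mass $S'/S$. Sort these weights increasingly. The smallest $k-1$ sum to at most $1/S$, and the largest $k$ sum to at least $1/S$. Take the first window of $k$ consecutive weights whose sum is at least $1/S$. Its first $k-1$ weights sum to at most $1/S$, since they are either the smallest ones or part of the preceding window. Fill a slot with these $k-1$ weights and part of the $k$th. This reduces $S'$ by one, and induction gives the splitting.

We turn to necessity, with arbitrary seed probabilities $p_1,\ldots,p_S$. Put $\xi_i=(4mS)^{-i}$ and $\theta=\xi_{S+1}/(4m)$. One of the disjoint intervals $(2\xi_{i+1},2\xi_i]$, $1\le i\le S+1$, contains no $p_s$. Let $\xi$ be the corresponding $\xi_i$. Call $C_s$ *heavy* if $p_s>2\xi$. The remaining codebooks have total probability at most $\xi/(2m)$, so the number $S'$ of heavy codebooks satisfies $1\le S'\le S$. We use the weights

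$$
\pi_1=1-\xi,\qquad\pi_2=\cdots=\pi_m=\frac{\xi}{m-1}.
$$

For (a), choose $0<x_0<x_1<\cdots<x_{m(M-1)}=1/2$, starting from the largest, such that

$$
x_k>2x_{k-1},\qquad\phi(x_k-2x_{k-1})\ge(1-\theta)\phi(x_k).
$$

Divide $x_1,\ldots,x_{m(M-1)}$ into $m$ groups of size $M-1$, and let $Q_j$ be the $j$th group together with $0$. This class does not depend on the $p_s$. The intervals $I_0=[0,2x_0]$ and $I_k=(2x_{k-1},2x_k]$, $k\ge1$, are disjoint. At $y=x_k\in Q_j$, the $\pi$-average loss is at most $(1-\pi_j)\phi(x_k)$, whereas a codebook that misses $I_k$ loses at least $(1-\theta)\phi(x_k)$. Consider three possibilities.

1. A heavy codebook misses $I_0$. Then the excess at $0$ is at least $2\xi\phi(2x_0)$.
2. A heavy codebook misses $I_k$ for some $x_k\in Q_1$. Then the excess at $x_k$ is at least $[2\xi(1-\theta)-\xi]\phi(x_k)$.
3. All heavy codebooks miss $I_k$ for some $x_k\in Q_j$ with $j\ge2$. Then the excess at $x_k$ is at least $[(1-\frac{\xi}{2m})(1-\theta)-(1-\frac\xi m)]\phi(x_k)$.

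Each of these quantities is at least $\theta\phi(x_0)$. If none of the possibilities occurs, counting the points of the heavy codebooks gives $S'K\ge S'M+(m-1)(M-1)$, which implies (2). So when (2) fails, the first part of the proof of Theorem 1 gives $\mathrm{Reg}(n,0)\ge\theta\phi(x_0)>0$ for all $n$.

For (b), take $m$ disjoint $M$-point codebooks and the loss $\mathbf 1\{y\ne\hat y\}$. If a heavy codebook misses a point of $Q_1$, or if all heavy codebooks miss a point of another $Q_j$, the excess at that point is at least $\xi/(2m)$. Otherwise $S'K\ge S'M+(m-1)M$, which implies (3). □

## III. Competing With All Quantizers

We now take square-error loss and write $R=R(\mathcal Q_M,K,S)$. By Theorem 1, this is the least achievable asymptotic regret for any fixed number of switches.

*Theorem 3:* Let $\kappa=K/M$ and $X=S(\kappa-1)\ln(1+\kappa)$. There are absolute constants $c_1,c_2,c_3,c_4>0$ such that, for all $K\ge M\ge2$ and $S\ge1$,

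$$
\frac{c_1e^{-c_2X}}{SM^2}\le R\le\frac{c_3e^{-c_4X}}{SM^2}.\tag{4}
$$

Moreover, as $\kappa\to\infty$, uniformly in $M$ and $S$,

$$
\ln\frac1{SM^2R}=(1+o(1))\,\frac{SK\ln\kappa}{M-1}.\tag{5}
$$

Since $R>0$, no code with a finite alphabet and a finite seed is universal, even against two-level quantizers. For deterministic codes and $M=2$, the optimal regret is $K^{-(1+o(1))K}$. For fixed $M$ and $\epsilon\to0$, the theorem gives the following costs of reaching asymptotic regret $\epsilon$.

| Constraint | Necessary and sufficient |
|---|---|
| $K=M$ | $S=\Theta(1/(M^2\epsilon))$ |
| $K=M+1$ | $S=\Theta(M\ln(1/\epsilon))$ |
| $S=1$ | $K\sim(M-1)\ln(1/\epsilon)/\ln\ln(1/\epsilon)$ |

*Proof of Theorem 3:* We restate (1) in terms of measures, give two constructions, and then prove the converse.

*Reduction to measures.* For a measure $\mu$ on $[0,1]$ of mass at least one, define

$$
g_\mu(y,\rho)=\big(1-\mu[y-\rho,y+\rho]\big)_+,\qquad f_\mu(y)=\int_0^\infty2\rho\,g_\mu(y,\rho)\,d\rho.
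$$

Identify a pool with the measure $\nu$ that gives mass $1/S$ to each atom. Then $Sf_\nu(y)$ is the sum of the squared distances from $y$ to its $S$ nearest atoms. We claim that

$$
R=\sup_\mu\inf_\nu\sup_y\,\{f_\nu(y)-f_\mu(y)\},\tag{6}
$$

where $\mu$ ranges over finitely supported measures of mass $M$ and $\nu$ over pools.

A random codebook with mean counting measure $\mu$ meets an interval $I$ with probability at most $\min\{1,\mu(I)\}$. Its expected loss is therefore at least $f_\mu$. This applies to both terms of (1), where we repeat points to give each $Q$ exactly $M$ of them. It remains to see that every $f_\nu$ and $f_\mu$ is attained. For $\nu$, this is Lemma 1. For $\mu$, define

$$
q(u)=\min\{x:\mu[0,x]\ge u\},\qquad0<u\le M.
$$

The preimage under $q$ of a closed interval $I$ is a half-open interval of length $\mu(I)$. Hence, for $U$ uniform on $(0,1]$, the codebook $\{q(U),\ldots,q(U+M-1)\}$ meets $I$ with probability exactly $\min\{1,\mu(I)\}$. This proves (6).

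Fix $\mu$, and call $q(s),q(2s),\ldots$ its *$s$-quantiles*, counted with multiplicity. If a closed interval $I$ contains $j$ of them, then

$$
\mu(I)<(j+1)s.\tag{7}
$$

Let $W$ be the set of $\frac12$-quantiles, so $|W|\le2M$. For a given $y$, let $w$ be a nearest point of $W$, and put $D=|y-w|$. By (7),

$$
g_\mu(y,\rho)>\tfrac12\quad\text{for }\rho<D.\tag{8}
$$

In both constructions below, proposed atoms outside $[0,1]$ are omitted.

*First construction.* Fix an integer $J\ge0$. Start with the $SM$ atoms given by the $\frac1S$-quantiles. Add two extra atoms at each of the points

$$
\frac iM\ \ (0\le i\le M),\qquad w'\ \ (w'\in W),\qquad w'\pm\frac{2^{-i}}M\ \ (w'\in W,\ 1\le i\le J).
$$

There are at most $8M(J+1)$ extra atoms. By (7), a closed interval $I$ containing $k$ of them has $\nu(I)\ge\mu(I)+(k-1)/S$.

Suppose $D\ge2^{-J}/M$. Then two extra atoms lie within $D/2$ of $y$. They come from the uniform grid if $D\ge1/M$, and from the grid around $w$ otherwise. Using (8), the difference $g_\nu-g_\mu$ is at most $1/S$ for $\rho<D/2$, at most $-1/(2S)$ for $D/2\le\rho<D$, and at most zero thereafter. Thus

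$$
f_\nu(y)-f_\mu(y)\le\frac{D^2}{4S}-\frac{3D^2}{8S}\le0.
$$

If instead $D<2^{-J}/M$, the extra atom at $w$ gives $f_\nu(y)-f_\mu(y)\le D^2/S$. Consequently,

$$
R\le\frac{4^{-J}}{SM^2}\quad\text{whenever}\quad S(\kappa-1)\ge8(J+1).\tag{9}
$$

When $S(\kappa-1)<8$, we take $J=0$ and delete atoms in rounds until at most $SM$ remain. If there are more than $SM$ atoms, we can form at least $\lfloor(SM+1)/(2S+1)\rfloor\ge M/6$ disjoint groups of $2S+1$ consecutive atoms. At least half of the groups have diameter at most $12/M$. Delete the middle atom of each of these.

If the $S$ consecutive atoms nearest to $y$ include a deleted atom, they all lie in its group. If $y$ is outside the convex hull of that group, the $S$ members on the side of $y$ serve equally well. Otherwise we substitute an unused member, raising $f_\nu(y)$ by at most $144/(SM^2)$. Each round deletes at least $M/12$ atoms, so $96$ rounds suffice. Together with (9), this shows that for all parameters

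$$
R=O\!\left(\frac{4^{-S(\kappa-1)/8}}{SM^2}\right).\tag{10}
$$

*Second construction.* To obtain the constant in (5), we use sparser geometric grids and center them only at $Z=\{q(1),\ldots,q(M-1)\}\subset W$. For $w\in W$, let $\Delta_w$ be the distance from $w$ to $Z$.

We first show that, if $\Delta_w>0$, there is a point $c_w$ with

$$
(y-c_w)^2\le f_\mu(y)\quad\text{for all }y\in H\triangleq[w-\Delta_w/6,\,w+\Delta_w/6]\cap[0,1].\tag{11}
$$

Any closed interval of mass greater than one contains a point of $Z$, because its preimage under $q$ has an integer in its interior. Hence $H'=[w-\Delta_w/2,w+\Delta_w/2]$ has mass at most one. Project the restriction of $\mu$ to $H'$ onto $H$, and add mass at $w$ to obtain a probability measure $P$. Let $y\in H$. For $\rho<\Delta_w/3$, the interval $[y-\rho,y+\rho]$ lies in $H'$, and projection cannot decrease its mass. For $\rho\ge\Delta_w/3$, its $P$-mass is one. Therefore $f_\mu(y)\ge f_P(y)=\int(y-x)^2dP(x)$, and the mean of $P$ satisfies (11).

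Fix an even integer $L\ge4$ and an integer $J\ge1$. The pool consists of

1. the $\frac1{SL}$-quantiles, which include $W$;
2. the points $i/(2M)$, for $0\le i\le2M$;
3. the points $z\pm(2/L)^i/M$, for $z\in Z$ and $1\le i\le J$;
4. the points $w\pm L^i\Delta_w/6$, for $w\in W$ and $i=0,1,2$;
5. $S$ copies of $c_w$, for each $w\in W\setminus Z$.

Its size is at most $SM(L+17)+2(M-1)J$.

Given $y$, let $w$ and $D$ be as before, and let $d\le D$ be the distance from $y$ to the nearest atom. For $\rho<d$, (7) gives $g_\nu-g_\mu\le1/(SL)$. A closed interval $I$ containing $j\ge1$ atoms has $\mu(I)\le(j+1)/(SL)\le j/(2S)$, and so $\nu(I)\ge\mu(I)+1/(2S)$. With (8), this yields

$$
f_\nu(y)-f_\mu(y)\le\frac{d^2}{SL}-\frac{D^2-d^2}{2S}.\tag{12}
$$

The right side is always at most $D^2/S$. It is nonpositive when $d\le(1-1/L)D$, since $(1-1/L)^2(1+2/L)\le1$.

If $D\ge1/(2M)$, item 2 gives $d\le D/2$. For $D<1/(2M)$ there are three cases.

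- If $\Delta_w>0$ and $D\le\Delta_w/6$, then item 5 and (11) give $f_\nu(y)\le f_\mu(y)$.
- If $\Delta_w/6<D<2L\Delta_w$, then $D<L^3\Delta_w/6$. Item 4 places an atom between $w$ and $y$ at distance at least $D/L$ from $w$, so $d\le(1-1/L)D$.
- If $D\ge2L\Delta_w$, let $z\in Z$ be nearest to $w$. Then $D\le|y-z|\le(1+\frac1{2L})D<1/M$. Either $D<(2/L)^J/M$, or item 3 gives $d\le(1-2/L)|y-z|\le(1-1/L)D$.

Thus $f_\nu-f_\mu\le(2/L)^{2J}/(SM^2)$ everywhere. For large $\kappa$, choose

$$
L=2\left\lceil\frac{\kappa}{\ln\kappa}\right\rceil,\qquad J=\left\lfloor\frac{SM(\kappa-L-17)}{2(M-1)}\right\rfloor.
$$

The pool then has at most $SK$ atoms, and

$$
\ln\frac1{SM^2R}\ge2J\ln\frac L2=(1-o(1))\frac{SK\ln\kappa}{M-1}.
$$

This is one direction of (5). It also gives the upper bound in (4) for $\kappa$ above an absolute constant, and (10) covers the remaining $\kappa$.

*Converse.* We construct a measure with many light points, each of which demands nearly a whole atom of its own. Choose integers $1\le B\le M/2$ and $J\ge1$, and reals $0<a\le1$ and $\lambda\ge6/a$. Set

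$$
A=M-B,\quad u=\frac1{8A},\quad x_i=u\lambda^{1-i},\quad h=u\lambda^{-J},\quad\gamma=\frac{2AJa}{SB},
$$

and assume $\gamma\le1$. The measure $\mu$ has

- mass $1$ at each of the $A$ *anchors* $z=(8k+3)u$, $0\le k<A$;
- mass $a/S$ at each *satellite* $z\pm x_i$, $1\le i\le J$, of each anchor;
- mass $1-\gamma$ at the *reservoir* $z+4u$, for $B$ of the anchors.

The total mass is $M$. At anchors, satellites, and reservoirs, respectively,

$$
f_\mu(z)=0,\qquad f_\mu(z\pm x_i)\le(1-a/S)x_i^2,\qquad f_\mu(z+4u)\le16\gamma u^2.\tag{13}
$$

Suppose a pool satisfies $f_\nu\le f_\mu+h^2/S$ everywhere. By (13), the $S$ atoms nearest to an anchor $z$ are all within $h$ of it. Call them its *core*, and call the other atoms in $(z-3u,z+3u)$ *free*.

If the interval $(z+3u,z+5u)$ around a reservoir contains $k$ atoms, then $(S-k)u^2\le16S\gamma u^2+h^2$. All of these intervals around anchors and reservoirs are disjoint. Since $B\lambda^{-2}\le2AJa$, the total number $F$ of free atoms satisfies

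$$
F\le SK-SA-B(S-16S\gamma-\lambda^{-2})\le S(K-M)+34AJa.\tag{14}
$$

Fix an anchor $z$, and let $z+\beta$ be the mean of its core, so $|\beta|\le h$. Call a satellite $y$ at distance $x$ from $z$ *exposed* if $(y-z)\beta\le0$ or $x\ge\lambda Sh$. All satellites on one side of $z$ are exposed. On the other side, all but at most $\lceil\log_\lambda S\rceil\le S$ are exposed. So each anchor has at least $\max\{J,2J-S\}$ exposed satellites.

For an exposed $y$, the squared distances to the core sum to at least $Sx^2-2x^2/\lambda$. Replacing a core atom by another atom $b$ reduces this sum by at most $x^2G_b(y)$, where

$$
G_b(y)\triangleq\frac{\big((x+h)^2-(y-b)^2\big)_+}{x^2}.
$$

This vanishes unless $|b-z|<3x$, so only free atoms of the same anchor contribute. By (13), $Sf_\nu(y)\le(S-a)x^2+h^2$. Hence $\sum_bG_b(y)\ge a-2/\lambda-1/\lambda^2\ge a/2$, and so

$$
\sum_{b\text{ free}}\min\{1,\,2G_b(y)/a\}\ge1.\tag{15}
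$$

Now fix a free atom $b$ and put $v=|b-z|$. For satellites on the opposite side of $z$, and for all satellites if $v=0$, we have $G_b(y)\le3h/x$. On the same side, $G_b(y)\le(3h+2v)/x$, and $G_b(y)=0$ unless $x>v/3$. Set aside the innermost same-side satellite with $x>v/3$, if there is one. Over the remaining such satellites, $\sum v/x\le6/\lambda$. Over all satellites of $z$, $\sum h/x\le4/\lambda$. Therefore

$$
\sum_y\min\{1,\,2G_b(y)/a\}\le1+\frac{48}{a\lambda}.
$$

Summing (15) over all exposed satellites and using (14), we obtain

$$
A\max\{J,\,2J-S\}\le\Big(1+\frac{48}{a\lambda}\Big)\big(S(K-M)+34AJa\big).\tag{16}
$$

Whenever the parameters violate (16), no such pool exists, and (6) gives

$$
R\ge\frac{h^2}S\ge\frac{\lambda^{-2J}}{64SM^2}.\tag{17}
$$

For (4), take

$$
B=\lfloor M/2\rfloor,\quad a=\frac1{136\kappa},\quad\lambda=\frac{48}a,\quad J=\Big\lfloor\frac{4S(K-M)}A\Big\rfloor+1.
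$$

Then $\gamma\le8Ka/B<1$. The right side of (16) is at most $2S(K-M)+AJ/2<AJ$, so (16) fails. Since $J\le8S(\kappa-1)+1$, we have $2J\ln\lambda=O(1+X)$, and (17) gives the lower bound in (4).

For (5), write $\ell=\ln\kappa$ and take

$$
B=\lceil M/\ell\rceil,\quad a=\frac1{2\kappa\ell},\quad\lambda=2\kappa\ell^2,\quad J=\Big\lceil(1+\ell^{-1/2})\frac{SK}{2A}\Big\rceil.
$$

For $\kappa$ above an absolute constant, we have $a\lambda\ge6$, $B\le M/2$, and $AJ\le SK$. The last inequality gives $\gamma\le M/(\ell B)\le1$. The left side of (16) is at least $SK(1+\ell^{-1/2}-1/\kappa)$, and the right side is at most $SK(1+O(1/\ell))$. So (16) fails for large $\kappa$. Since $A\ge(M-1)(1-2/\ell)$, (17) yields

$$
\ln\frac1{SM^2R}\le2J\ln\lambda+\ln64\le(1+o(1))\frac{SK\ln\kappa}{M-1},
$$

uniformly in $M$ and $S$. This proves (5) and the theorem. □

## IV. Example and Conclusion

Consider eight-level quantizers under square-error loss, as in the experiment of [1], and take $m=10$. Condition (2) becomes $S(K-8)\ge63$. To be universal for every such class, a deterministic code needs $71$ levels. With $16$ levels, three fair bits drawn once suffice, and two do not. With nine levels, six bits suffice, and five do not. With eight levels, no finite seed suffices.

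We have determined exactly how many seed values and levels are needed to track any $m$ scalar quantizers, and how the unavoidable regret against all quantizers decays with these two resources. The guarantees hold in expectation over the seed, and we have not optimized the vanishing term in Theorem 1. Two questions remain open: the threshold for arbitrary bounded losses when $M$ does not divide $K$, and the exact exponent in (4) when $K/M$ stays bounded.

## References

[1] S. S. Kozat and A. C. Singer, "Universal randomized switching," *IEEE Trans. Signal Process.*, vol. 58, no. 3, 2010.

[2] T. Linder and G. Lugosi, "A zero-delay sequential scheme for lossy coding of individual sequences," *IEEE Trans. Inf. Theory*, vol. 47, no. 6, 2001.

[3] T. Weissman and N. Merhav, "On limited-delay lossy coding and filtering of individual sequences," *IEEE Trans. Inf. Theory*, vol. 48, no. 3, 2002.

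[4] A. György, T. Linder, and G. Lugosi, "Tracking the best quantizer," *IEEE Trans. Inf. Theory*, vol. 54, no. 4, 2008.

[5] A. György and G. Neu, "Near-optimal rates for limited-delay universal lossy source coding," *IEEE Trans. Inf. Theory*, vol. 60, no. 5, 2014.

[6] D. Fotakis, G. Piliouras, and S. Skoulakis, "Efficient online learning for dynamic k-clustering," arXiv:2106.04336, 2021.

[7] R. Cosson and L. Massoulié, "Barely random algorithms and collective metrical task systems," arXiv:2403.11267, 2024.

[8] D. Blackwell, "An analog of the minimax theorem for vector payoffs," *Pacific J. Math.*, vol. 6, 1956.

[9] M. Herbster and M. K. Warmuth, "Tracking the best expert," *Mach. Learn.*, vol. 32, 1998.

[10] N. Cesa-Bianchi and G. Lugosi, *Prediction, Learning, and Games*. Cambridge Univ. Press, 2006.

[11] W. G. Madow, "On the theory of systematic sampling, II," *Ann. Math. Statist.*, vol. 20, 1949.

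[12] R. Zhou and C. Tian, "Staggered quantizers for perfect perceptual quality: A connection between quantizers with common randomness and without," arXiv:2406.19248, 2024.

[13] A. J. Walker, "An efficient method for generating discrete random variables with general distributions," *ACM Trans. Math. Softw.*, vol. 3, no. 3, 1977.

[14] S. Har-Peled and S. Mazumdar, "On coresets for k-means and k-median clustering," in *Proc. ACM Symp. Theory of Computing*, 2004.
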